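# Convergence of the method of successive linear problems near clustered eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

A small perturbation of an analytic nonlinear eigenvalue problem typically splits a multiple eigenvalue into a cluster. We ask whether the *method of successive linear problems* (MSLP), run with the correction of smallest modulus, then converges from every starting value in a disc that does not depend on the perturbation. We prove that it does if and only if the unperturbed eigenvalue is simple, or double and semisimple, or double and non-semisimple with $|a|>1/2$. Here $a$ is an explicit quotient formed from the left and right Jordan chains.

If $|a|<1/2$, every small perturbation that splits the double eigenvalue creates a cycle of period two. MSLP nevertheless converges from almost every starting value in a fixed disc, provided that $a\ne0$ and that $a$ is real, $\operatorname{Re}a\le0$ or $|a|\le1/12$. Near a semisimple eigenvalue of multiplicity at least four, some arbitrarily small perturbations make MSLP fail on an open set.

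*Key words:* nonlinear eigenvalue problems, successive linear problems, clusters, local convergence

## 1 Introduction

Consider the nonlinear eigenvalue problem $T(\lambda)v=0$, where $T$ is an analytic $n\times n$ matrix function. One step of Ruhe's method of successive linear problems [11] is

$$T(\lambda_k)v_k=\mu\,T'(\lambda_k)v_k,\qquad \lambda_{k+1}=\lambda_k-\mu. \tag{1}$$

We make the usual choice that $\mu$ is an eigenvalue of smallest modulus. Ties may be broken arbitrarily, and arithmetic is exact.

Let $T_*$ be analytic on a neighborhood of a closed disc centered at an eigenvalue $\lambda_*$, with $\det T_*\not\equiv0$. The multiplicity of $\lambda_*$ is its order as a zero of $\det T_*$. The eigenvalue is *semisimple* if its multiplicity equals $\dim\ker T_*(\lambda_*)$. A non-semisimple double eigenvalue has right and left eigenvectors $v,w$ and generalized eigenvectors $\dot v,\dot w$, defined by $T_*(\lambda_*)\dot v=T_*'(\lambda_*)v$ and $\dot w^HT_*(\lambda_*)=w^HT_*'(\lambda_*)$. Let

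$$a:=\frac{\dot w^HT_*(\lambda_*)\dot v}{w^HT_*''(\lambda_*)v}. \tag{2}$$

We set $a=\infty$ if the denominator vanishes, and also if the double eigenvalue is semisimple. Jarlebring [6] showed that if $a$ is finite and MSLP converges to $\lambda_*$, then the quotients of consecutive errors asymptotically solve

$$ac^2-c+\tfrac12=0. \tag{3}$$

The data of a problem are rarely exact, so one usually meets two close simple eigenvalues instead of a double one. The theory for simple eigenvalues then guarantees convergence only in discs that shrink with the gap. It is natural to ask what happens between and around these discs.

Let $\|\cdot\|$ be the maximum norm on the given closed disc. We call MSLP *uniformly convergent* at $\lambda_*$ if there are $r,\varepsilon>0$ with the following property. For every analytic $T$ with $\|T-T_*\|\le\varepsilon$ and every $\lambda_0$ with $|\lambda_0-\lambda_*|\le r$, the iteration (1) is well defined and converges to an eigenvalue of $T$.

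The results are as follows.

- Convergence from every starting value (Section 2):
  - At a double eigenvalue with $|a|>1/2$, MSLP is uniformly convergent, with an error bound independent of the gap.
- Cycles (Section 3):
  - At no other multiple eigenvalue is MSLP uniformly convergent.
  - Near a semisimple eigenvalue of multiplicity at least four, perturbations can create an attracting cycle.
  - For augmented Newton, perturbations can create a cycle near every non-semisimple double eigenvalue, whatever the value of $a$.
- Convergence from almost every starting value (Section 4):
  - If $0<|a|\le1/2$, all nearby cycles of nearby problems are repelling.
  - If in addition $a$ is real, $\operatorname{Re}a\le0$ or $|a|\le1/12$, then the starting values in a fixed disc from which MSLP fails form a set of zero area.

Quadratic convergence of MSLP at simple eigenvalues is proved in [13]; see also the survey [5]. The closest earlier work is [6]. Szyld and Xue [12] analyze other Newton-like methods at degenerate eigenvalues. These results concern one fixed problem.

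More is known for Newton's method. Cayley [1] showed that for a quadratic polynomial with distinct roots it fails exactly on the perpendicular bisector of the roots. For cubics it can have attracting cycles [2]. Enlarged convergence domains at nearly singular roots are constructed in [3], and clusters of zeros of scalar functions are treated in [4]. We are not aware of corresponding results for MSLP.

## 2 Convergence from every starting value

From now on $\lambda_*=0$. Let $f(\lambda):=\det T(\lambda)$ and $P(\lambda,\mu):=\det(T(\lambda)-\mu T'(\lambda))$. The corrections in (1) are the zeros of $P(\lambda_k,\cdot)$ of smallest modulus. The matrices $T(\lambda-\mu)$ and $T(\lambda)-\mu T'(\lambda)$ differ by $\frac12\mu^2T''(\lambda)+O(\mu^3)$. Hence

$$f(\lambda-\mu)=P(\lambda,\mu)+\mu^2g(\lambda,\mu),\qquad g(0,0)=\tfrac12\operatorname{tr}\big(\operatorname{adj}T(0)\,T''(0)\big), \tag{4}$$

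where $g$ is analytic near the origin. As $T\to T_*$, the functions $f,P,g$ converge uniformly near the origin to the corresponding functions $f_*,P_*,g_*$.

Suppose that $0$ is a double eigenvalue of $T_*$, and write $f_*(\lambda)=\phi\lambda^2+O(\lambda^3)$. We claim that

$$\gamma:=\frac{g_*(0,0)}{\phi}=\frac1{1-2a},\qquad\text{and hence}\qquad K:=\frac{\gamma}{1-\gamma}=-\frac1{2a}. \tag{5}$$

In the semisimple case $\operatorname{adj}T_*(0)=0$, so $\gamma=0$. Otherwise we may scale $w$ so that $\operatorname{adj}T_*(0)=vw^H$. Then $g_*(0,0)=\frac12w^HT_*''(0)v$, and

$$T_*(\lambda)(v-\lambda\dot v)=\lambda^2y+O(\lambda^3),\qquad y:=\tfrac12T_*''(0)v-T_*'(0)\dot v. \tag{6}$$

Multiplication by $\operatorname{adj}T_*(\lambda)$ gives $\phi=w^Hy$, which proves (5). In particular, $a\ne1/2$ at a double eigenvalue.

Every $T$ close to $T_*$ has two eigenvalues $\lambda_c\pm\delta$ near $0$, where $\delta=0$ is allowed. Thus

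$$f(\lambda)=u(\lambda)\big((\lambda-\lambda_c)^2-\delta^2\big), \tag{7}$$

with $u(\lambda)\to\phi$ as $(\lambda,T)\to(0,T_*)$.

**Lemma 1 (Scaling)** *Let $T_j\to T_*$, $0\ne\tau_j\to0$ and $\delta_j/\tau_j\to\hat\delta\in\mathbb C$. Then, locally uniformly in $(z,z')\in\mathbb C^2$,*

$$\frac{P_j\big(\lambda_{c,j}+\tau_jz,\ \tau_j(z-z')\big)}{\phi\tau_j^2}\ \longrightarrow\ z'^2-\hat\delta^2-\gamma(z-z')^2. \tag{8}$$

*Suppose moreover that $a\ne0$, that $z_j\to z$, and that MSLP for $T_j$ takes $\lambda_{c,j}+\tau_jz_j$ to $\lambda_{c,j}+\tau_jz_j'$. Then $\{z'_j\}$ is bounded, and each of its limit points is a zero of (8) nearest to $z$.*

**Proof.** Insert (7) into (4) to obtain (8). If $a\ne0$, the limit has degree two in $z'$, and the second claim follows from Hurwitz's theorem. □

For $\hat\delta=0$ and $z=1$, the zeros of (8) solve $c^2=\gamma(1-c)^2$, which is (3) when $a$ is finite. Since $|c|^2=|\gamma||1-c|^2$, a zero nearest to $1$ is a zero of smallest modulus. One such zero is

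$$c:=\frac{\sqrt\gamma}{1+\sqrt\gamma},\qquad\operatorname{Re}\sqrt\gamma\ge0,$$

and it satisfies $|c|<1$.

**Lemma 2 (One step)** *Let $a\neq0$, $|c|<\sigma<1$ and $q>|K|$. There are positive constants $L,C,\eta$ such that, for $(\lambda,T)$ close to $(0,T_*)$, an MSLP successor $\lambda'$ of $\lambda$ exists, and every successor satisfies the following.*

*(a) $|\lambda'-\lambda_c|\le\max(\sigma|\lambda-\lambda_c|,\,L|\delta|)$.*

*(b) $|f(\lambda')|\le q|f(\lambda)|$ and $|\lambda'-\lambda|^2\le C|f(\lambda)|$.*

*(c) If $\delta\ne0$ and $e(\lambda):=|(\lambda-\lambda_c)^2/\delta^2-1|<\eta$, then $e(\lambda')\le Ce(\lambda)^2\le e(\lambda)/2$.*

**Proof.** We have $P_*(0,\mu)=\phi(1-\gamma)\mu^2+O(\mu^3)$ with $\gamma\ne1$. By Rouché's theorem,

$$P(\lambda,\mu)=U(\lambda,\mu)(\mu-\mu_1)(\mu-\mu_2),\qquad|\mu_1|\le|\mu_2|,$$

where $U(\lambda,\cdot)$ is analytic, uniformly bounded and zero-free in a fixed disc around $0$. As $(\lambda,T)\to(0,T_*)$, we have $\mu_1,\mu_2\to0$ and $U(\lambda,0)\to\phi(1-\gamma)$. We may label the zeros so that $\lambda'=\lambda-\mu_1$. By (4),

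$$f(\lambda)=U(\lambda,0)\,\mu_1\mu_2,\qquad f(\lambda')=g(\lambda,\mu_1)\,\mu_1^2. \tag{9}$$

The quotient $g(\lambda,\mu_1)/U(\lambda,0)$ tends to $K$, and (b) follows.

Equation (4) also gives $f'(\lambda)=-\partial_\mu P(\lambda,0)=O(\mu_2)$, so $\mu_1=O(f/f')$. If $e(\lambda)\le1/2$, then (7) shows that $|f'(\lambda)|$ is at least a constant times $|\delta|$. Hence $\mu_1=O(\delta e(\lambda))$, and (9) gives (c).

Suppose that (a) fails for every $L$ and every neighborhood. Then there are $(\lambda_j,T_j)\to(0,T_*)$ violating it with $L=j$. The number $\tau_j:=\max(|\lambda_j-\lambda_{c,j}|,|\delta_j|)$ is nonzero, since MSLP does not move an eigenvalue. Apply Lemma 1 to a subsequence. Boundedness of $z_j'$ forces $\hat\delta=0$. Therefore $|z|=1$ and $|z_j'|\to|c|<\sigma$, a contradiction. □

By (a), for small $r$ and for $T$ sufficiently close to $T_*$, every sequence with $|\lambda_0|\le r$ is well defined and satisfies

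$$|\lambda_k-\lambda_c|\le\max(2r\sigma^k,\,L|\delta|)\le 2r. \tag{10}$$

**Theorem 3 (MSLP, close pair)** *Let $0$ be a double eigenvalue of $T_*$ with $1/2<|a|\le\infty$. Let $1/(2|a|)<q<1$ and $|c|<\sigma<1$. There are $r,\varepsilon,C>0$ such that, whenever $\|T-T_*\|\le\varepsilon$ and $|\lambda_0|\le r$, MSLP converges to an eigenvalue $\lambda_\infty$ of $T$, and*

$$|\det T(\lambda_{k+1})|\le q\,|\det T(\lambda_k)|,\qquad|\lambda_k-\lambda_\infty|\le C\sigma^k\qquad(k\ge0).$$

**Proof.** The first inequality follows from (10) and Lemma 2(b). It suffices to show that $|\lambda_{k+1}-\lambda_k|=O(\sigma^k)$, uniformly in $T$ and $\lambda_0$.

Let $k_0$ be the first index with $2r\sigma^{k_0}\le L|\delta|$, and let $k_0=\infty$ if $\delta=0$. For $k<k_0$ the bound follows from (10). If $k_0$ is finite, then $\delta=O(\sigma^{k_0})$ and $e(\lambda_{k_0})\le L^2+1$. By Lemma 2(b), a bounded number of further steps gives $e(\lambda_k)<\eta$. From then on $e(\lambda_k)$ decreases quadratically, by Lemma 2(c). Hence $e(\lambda_k)=O(\sigma^{2(k-k_0)})$ for $k\ge k_0$, and

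$$|\lambda_{k+1}-\lambda_k|=O\big(|\delta|\,e(\lambda_k)^{1/2}\big)=O(\sigma^k).$$

□

**Remark 4 (The role of ties)** *For a continuous iteration, the basins of two attracting fixed points are open and disjoint, so they cannot cover a disc containing both points. MSLP escapes this obstruction because it jumps where $|\mu_1|=|\mu_2|$. For instance, if $T$ is real and the eigenvalue splits into a conjugate pair, then under the assumptions of Theorem 3 MSLP finds one of the pair from every real $\lambda_0\in[-r,r]$.*

## 3 Cycles

For $\delta\ne0$ we use the variable $z=(\lambda-\lambda_c)/\delta$. By Lemma 1, MSLP is then close to the *model iteration*, in which $z'$ is a solution nearest to $z$ of

$$z'^2-1=\gamma(z-z')^2. \tag{11}$$

Equivalently, $\mu=z-z'$ is a root of smallest modulus of

$$(1-\gamma)\mu^2-2z\mu+z^2-1=0. \tag{12}$$

**Theorem 5 (MSLP, period two)** *Let $0$ be a double eigenvalue of $T_*$ with $|a|<1/2$. For every $T$ sufficiently close to $T_*$ with $\delta\ne0$, MSLP has a cycle of period two, without ties. As $T\to T_*$, its points are*

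$$\lambda_c\pm\delta(1-4\gamma)^{-1/2}(1+o(1)).$$

**Proof.** The assumption means that $\operatorname{Re}\gamma>1/2$. Let $z_0=(1-4\gamma)^{-1/2}$. At $z=z_0$, equation (12) has the root $2z_0$. The other root is $2Kz_0$ if $\gamma\ne1$, and is absent if $\gamma=1$. Since $|K|>1$, the model maps $z_0$ to $-z_0$, and by symmetry it maps $-z_0$ to $z_0$.

At both points, differentiation of (11) gives $dz'/dz=2\gamma/(2\gamma-1)$, which has modulus greater than one. Thus $z_0$ is a simple fixed point of the second iterate. By (8) and Hurwitz's theorem, the scaled MSLP step is single-valued and analytic near $\pm z_0$, and it converges uniformly there to the model step. The fixed point therefore persists. □

We can now answer the question of the introduction for every Jordan structure.

**Theorem 6 (MSLP, uniform convergence)** *MSLP is uniformly convergent at an eigenvalue of $T_*$ if and only if the eigenvalue is simple, or double and semisimple, or double and non-semisimple with*

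$$2\,|\dot w^HT_*(\lambda_*)\dot v|>|w^HT_*''(\lambda_*)v|.$$

*In all other cases, there are arbitrarily small perturbations by matrix polynomials of degree at most two for which MSLP has a cycle of period two arbitrarily close to the eigenvalue.*

**Proof.** At a simple eigenvalue, $P_*(0,\cdot)$ has a simple zero at $0$. Hence $\mu=O(f(\lambda))$, and (4) gives $f(\lambda-\mu)=O(f(\lambda)^2)$, uniformly for $T$ close to $T_*$. This proves uniform convergence. The two other listed cases are covered by Theorem 3.

In the remaining cases we make three small perturbations.

*Step 1: a single Jordan chain.* If the eigenvalue is double, then $|a|\le1/2$ and we set $T_1=T_*$. If its multiplicity is at least three, we use the local Smith form [5]. It gives $T_*=E\Lambda F$, with $E,F$ analytic and invertible near $0$ and $\Lambda=\operatorname{diag}(\lambda^{m_1},\dots,\lambda^{m_n})$.

Let $Z$ be the matrix with ones on the superdiagonal and zeros elsewhere. For $t_1\ne0$, the matrix $\Lambda+t_1Z$ has the same determinant as $\Lambda$, and it has rank $n-1$ at $0$. Let $T_1$ be $T_*$ plus the quadratic Taylor polynomial of $t_1EZF$. Then $\det T_1=O(\lambda^3)$.

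In both cases $T_1(0)$ has rank $n-1$. Let $\phi_1$ be the coefficient of $\lambda^2$ in $\det T_1$, and let $g_1$ be the value $g(0,0)$ for $T_1$. In both cases $|g_1|\ge|\phi_1-g_1|$.

*Step 2: a double eigenvalue with $|a|<1/2$.* Choose a matrix $X$ of rank one with $\operatorname{tr}(\operatorname{adj}T_1(0)\,X)=1$, and let $T_2=T_1+t_2\lambda^2X$. This adds $t_2$ to both $\phi_1$ and $g_1$. There are arbitrarily small $t_2$ with $\phi_1+t_2\ne0$ and $|g_1+t_2|>|\phi_1-g_1|$. By (5), $0$ is then a double eigenvalue of $T_2$ with $|a|<1/2$.

*Step 3: splitting.* We have $\det(T_2+t_3X)=\det T_2+t_3(1+O(\lambda))$. For small $t_3\ne0$, this function has two distinct zeros near $0$. Theorem 5, applied with $T_2$ in place of $T_*$, gives the cycle. □

The cycles found so far are repelling. In larger clusters they can be attracting, even when the unperturbed eigenvalue is semisimple. The next proof uses a diagonal scaling of the kind familiar from Lidskii's perturbation theory [10].

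**Theorem 7 (MSLP, attracting cycle)** *Let $0$ be a semisimple eigenvalue of $T_*$ of multiplicity $m\ge4$. There are arbitrarily small perturbations by matrix polynomials of degree at most two for which MSLP has an attracting cycle of period two arbitrarily close to $0$.*

**Proof.** Let $\chi(z):=10+(z^2-\frac14)(z^2-\frac54)$, and consider the iteration in which $z'$ is the solution nearest to $z$ of $\chi(z')=10(z-z')^2$. For $z=\frac12$ and $z'=\frac12+x$,

$$\chi(z')-10(z-z')^2=(x+1)(x-2)(x^2+3x-5).$$

The unique zero of smallest modulus is $x=-1$, and implicit differentiation gives $dz'/dz=20/21$. Since $\chi$ is even, $\pm\frac12$ is an attracting cycle. As in Theorem 5, it suffices to obtain $\chi(z')-10(z-z')^2$ as a locally uniform scaling limit of $P$, up to nonvanishing factors.

Multiplying $T_*$ by constant invertible matrices does not affect the sequence $\{\lambda_k\}$. We may therefore assume that $T_*(0)=\operatorname{diag}(0_m,I)$ and that the leading $m\times m$ block of $T_*'(0)$ is $I$. With $\lambda'=\lambda-\mu$, eliminating the trailing block of $T_*(\lambda)-\mu T_*'(\lambda)$ leaves the Schur complement

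$$\lambda'I+\lambda'^2S-\mu^2B+O\big((|\lambda'|+|\mu|)^3\big).$$

Here $S$ is constant and $B$ is the leading block of $\frac12T_*''(0)$. After adding a small multiple of $\lambda^2e_4e_1^T$ to $T_*$, we may assume that $B_{41}\ne0$.

For small $t>0$, let $\tau^2=B_{41}t^3/10$, $\theta=t/\tau$ and $\Delta=\operatorname{diag}(1,\theta,\theta^2,\theta^3)$. Let $A$ be the $4\times4$ matrix with $-1$ on the superdiagonal, last row $(\alpha_0,\dots,\alpha_3)$ and zeros elsewhere. Add the constant matrix

$$\operatorname{diag}(\tau\Delta^{-1}A\Delta,\ tI_{m-4})=O(t)$$

to the leading block, and put $\lambda=\tau z$ and $\lambda'=\tau z'$.

Eliminating the block $tI_{m-4}+O(\tau)$ changes the remaining $4\times4$ block by $O(\tau^4/t)$. Multiply that block by $\Delta/\tau$ from the left and by $\Delta^{-1}$ from the right. Since $\tau\theta^3=10/B_{41}$ and $\tau\theta^2\to0$, the result converges as $t\to0$ to

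$$z'I+A+10\Big(\frac{S_{41}}{B_{41}}z'^2-(z-z')^2\Big)e_4e_1^T.$$

Its determinant is $z'^4+\sum_{i=0}^3\alpha_iz'^i+10(S_{41}/B_{41})z'^2-10(z-z')^2$. A suitable choice of the $\alpha_i$ turns this into $\chi(z')-10(z-z')^2$. □

The other method treated in [6] is *augmented Newton*, that is, Newton's method for $T(\lambda)x=0$, $d^Hx=1$. Theorem 3 does not extend to it.

**Theorem 8 (Augmented Newton, period two)** *Let $0$ be a non-semisimple double eigenvalue of $T_*$, and let $d^Hv=1$. There are arbitrarily small constant perturbations for which augmented Newton has a cycle of period two arbitrarily close to $(0,v)$.*

**Proof.** Choose $\dot v$ with $d^H\dot v=0$, and let the columns of $V$ be a basis of $d^\perp$. With $y$ from (6), let $T=T_*-t^2yd^H$. Substitute $\lambda=tz$ and $x=v-tz\dot v+t^{3/2}V\xi$. Then

$$T(\lambda)x=t^2(z^2-1)y+t^{3/2}T_*(0)V\xi+O(t^{5/2}).$$

The matrix $[y,\ T_*(0)V]$ is invertible because $w^Hy\ne0$. After a linear transformation of the equations, which does not affect Newton's method, the system converges to $(z^2-1,\xi)=0$ as $t\to0$. Newton's method for this limit has the cycle $(\pm i/\sqrt3,0)$. The derivative of the second iterate has no eigenvalues other than $4$ and $0$ there, so the cycle persists by the implicit function theorem. □

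## 4 Convergence from almost every starting value

We return to double eigenvalues and ask how large the set of bad starting values is. A cycle is called *repelling* if the product of the derivatives $d\lambda_{k+1}/d\lambda_k$ along it has modulus greater than one, possibly infinite.

**Theorem 9 (MSLP, exceptional set)** *Let $0$ be a double eigenvalue of $T_*$ with $0<|a|\le1/2$. There are $r,\varepsilon>0$ such that the following holds for all $T$ with $\|T-T_*\|\le\varepsilon$.*

*(a) Every cycle of MSLP that meets the disc $|\lambda|\le r$, other than an eigenvalue, is repelling.*

*(b) Suppose that $a$ is real, $\operatorname{Re}a\le0$ or $|a|\le1/12$. Then for almost every $\lambda_0$ in this disc, every MSLP sequence converges to an eigenvalue.*

Part (a) does not imply part (b), because a discontinuous expanding map can trap a set of positive area. We need to estimate areas directly.

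Fix $\sigma,L,\eta,r$ as in Lemma 2 and (10). If $\delta=0$, all sequences converge by (10), so we assume $\delta\ne0$. By Lemma 2, a sequence that fails to converge to an eigenvalue eventually stays in

$$\mathcal C:=\{z:\ |z|\le L,\ |z^2-1|\ge\eta\}.$$

Let $\mathcal O$ be the set of two-sided orbits $\{z_k\}_{k\in\mathbb Z}\subset\mathcal C$ of the model iteration, with both choices allowed at ties. It is compact in the product topology.

For a model step $z\to z'$, let $\mu_1=z-z'$ and $\mu_2$ be the roots of (12). Put $R:=\mu_2/\mu_1$, so that $|R|\ge1$. From (11) and (12),

$$\frac{z'^2-1}{z^2-1}=\frac KR,\qquad\frac{(R+1)^2}{R}=\frac{4z^2}{(1-\gamma)(z^2-1)},\qquad R-1-2K=\frac{2z'}{(1-\gamma)\mu_1}. \tag{13}$$

Given $z'\ne\pm1$, equation (11) has two simple solutions $z_\pm=z'\pm\sqrt{(z'^2-1)/\gamma}$. Let $R_\pm$ be the corresponding values of $R$. Then $z_\pm\to z'$ is a model step exactly when $|R_\pm|\ge1$. If $R'$ belongs to a step starting at $z'$, then (13) gives

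$$R_++R_-=2+4K,\qquad(R_\pm-1-2K)^2=K\,\frac{(R'+1)^2}{R'}. \tag{14}$$

Let $\nu$ be the measure with density $|z^2-1|^{-2}$ with respect to area. Implicit differentiation gives $dz/dz'=(R-1)/(2K)$. Hence the inverse branch $z'\mapsto z$ has the Jacobian

$$J(R):=\tfrac14\,|1-1/R|^2 \tag{15}$$

with respect to $\nu$. For a model step $J(R)\le1$, with equality only if $R=-1$. By (8), the scaled MSLP steps within $\mathcal C$ also have at most two inverse branches. These are locally analytic, and they converge with their derivatives to $z_\pm$ as $T\to T_*$.

Finally, let

$$\Sigma_N(\zeta):=\sum\ \prod_{k=0}^{N-1}J(R_k),$$

where the sum runs over the distinct segments $(z_0,\dots,z_N)$ of orbits in $\mathcal O$ with $z_N=\zeta$.

**Lemma 10 (Area criterion)** *If $\sup_\zeta\Sigma_N(\zeta)<1$ for some $N$, then the conclusion of Theorem 9(b) holds.*

**Proof.** Suppose that $T_j\to T_*$ and that the bad starting values for $T_j$ do not form a null set. Let $X_j$ be the compact set of all points $z_j$ on scaled MSLP sequences $\{z_k\}_{k\ge0}\subset\mathcal C$ for $T_j$. Every failing sequence reaches $X_j$.

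Since $\gamma\ne0,1$, the curve $P_j(\lambda,\lambda-\lambda')=0$ has finite fibers over both coordinates in a fixed neighborhood of the origin. Preimages of null sets under MSLP are therefore null. Consequently $0<\nu(X_j)<\infty$.

Every point of $X_j$ begins a segment $(z_j,\dots,z_{j+N})$ of such a sequence, and this segment ends in $X_j$. By a change of variables, $\nu(X_j)$ is at most the integral over $\zeta\in X_j$ of the sum of the inverse Jacobians of the segments ending at $\zeta$. This sum is therefore at least one at some point $\zeta_j$.

There are at most $2^N$ segments ending at $\zeta_j$. Two distinct ones stay a fixed distance apart, because $|z_+-z_-|$ is bounded below on $\mathcal C$. By Lemma 1 and a diagonal argument, along a subsequence they converge to distinct segments of orbits in $\mathcal O$, with a common endpoint $\zeta$. Hence $\Sigma_N(\zeta)\ge1$, a contradiction. □

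In the next two lemmas we verify the criterion. We write $\kappa:=|K|\ge1$.

**Lemma 11** *If $\operatorname{Re}a\le0$ or $|a|\le1/12$, then $\sup_\zeta\Sigma_N(\zeta)\to0$.*

**Proof.** The assumption means that $\operatorname{Re}K\ge0$ or $\kappa\ge6$. We first prove that

$$\min_\pm J(R_\pm)\le0.3,\qquad\text{and}\qquad J(R_+)+J(R_-)\le0.65\quad\text{if }J(R')>\tfrac23. \tag{16}$$

If $J(R')>\frac23$, then $|R'+1|^2=2|R'|^2+2-|R'-1|^2<2-\frac23|R'|^2\le\frac43$. In that case (14) gives

$$|R_\pm-1-2K|\le\sqrt{4\kappa/3}. \tag{17}$$

Let $\operatorname{Re}K\ge0$. By (14), one of $R_\pm$ has real part at least one, and hence $J\le\frac14$. When (17) holds, both satisfy

$$|R_\pm+\tfrac53|\ge\sqrt{4\kappa^2+64/9}-\sqrt{4\kappa/3}\ge\tfrac{10}3-\tfrac2{\sqrt3}>\tfrac{\sqrt{40}}3,$$

because the second expression increases for $\kappa\ge1$. The inequality $|R+\frac53|\ge\sqrt{40}/3$ is equivalent to $J(R)\le\frac25$. This proves (16).

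Let $\kappa\ge6$. By (14), one of $R_\pm$ has modulus at least $11$, and hence $J\le\frac14(12/11)^2<0.3$. When (17) holds, both have modulus at least $2\kappa-1-\sqrt{4\kappa/3}>8$, and hence $J\le\frac14(9/8)^2<0.32$. Again (16) follows.

Now give each point the weight $h(z):=\min\{1,\,2/(3J(R))\}\in[\frac23,1]$, where $R$ belongs to a step from $z$. At a tie the two values of $R$ are conjugate, so $h$ is well defined. By (16),

$$\sum_{z\to z'}h(z)J(R)\le0.975\,h(z').$$

Iteration gives $\Sigma_N\le\frac32(0.975)^N$. □

For real $a>0$ we use two facts about a continuous, piecewise strictly monotone map $\varphi$ of a compact interval to itself. Let $\ell_N$ be the number of maximal intervals of monotonicity of $\varphi^N$.

- The limit $s=\lim\ell_N^{1/N}$ exists and equals $\max\{1,\lim(\operatorname{Var}\varphi^N)^{1/N}\}$, where $\operatorname{Var}$ is the total variation [9].
- If $s>1$, a continuous nondecreasing surjection semiconjugates $\varphi$ to an interval map that is linear, with slope $\pm s$, on the image of each interval of monotonicity of $\varphi$ [7].

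The last step below is modeled on Misiurewicz's analysis of how periodic turning points affect entropy [8].

**Lemma 12** *If $0<a<1/2$, then $\sup_\zeta\Sigma_N(\zeta)\to0$.*

**Proof.** Let $\rho:=\gamma^{-1/2}\in(0,1)$. Then $K=-\kappa$ and $\kappa=1/(1-\rho^2)>1$.

*Step 1: the orbits in $\mathcal O$ lie on the imaginary axis.* For a step $z\to z'$, put $t=(z-z')/(\rho(z'-1))$. Then

$$\frac{z'+1}{z'-1}=t^2,\qquad\frac{z+1}{z-1}=t\,\frac{t+\rho}{1+\rho t},\qquad R=\frac{(t+\rho)(1+\rho t)}{(\rho^2-1)t}.$$

With $b:=\rho^2|t|^2+2\rho\operatorname{Re}t+\rho^2$, we have

$$|t+\rho|^2=(1-\rho^2)|t|^2+b,\qquad|1+\rho t|^2=1-\rho^2+b.$$

Thus $|R|\ge1$ implies $b\ge0$, and $b=0$ exactly when $|R|=1$. It follows that $|t+\rho|^2/|1+\rho t|^2$ is a weighted mean of $|t|^2$ and $1$. The function $H(z):=\big|\log|(z+1)/(z-1)|\big|$ therefore satisfies $H(z)\le H(z')$. Equality holds only if $H(z')=0$ or $|R|=1$.

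Let $H$ attain its maximum over the points of orbits in $\mathcal O$ at $z_0$. If this maximum is positive, then $|R_0|=|R_1|=1$. By (14), $(R_0-1-2K)^2\le0$. This gives $\operatorname{Re}R_0=1+2K<-1$, which is impossible. Hence the maximum is zero.

*Step 2: an interval map.* Write $z=iy$ and $z'=iy'$. Equation (11) becomes $y=y'\pm\rho\sqrt{1+y'^2}$. The two possible values of $y-y'$ have opposite signs and sum $2y/(1-\gamma)$. Since $\gamma>1$, the model uses the sign of $y$, and either sign at $y=0$.

Let $\psi$ be the inverse of the increasing bijection $y'\mapsto y'+\rho\sqrt{1+y'^2}$, and let $y_*=\rho/\sqrt{1-\rho^2}$. For $y\ge0$ we have $-y_*\le\psi(y)<y$. By considering the maximum of $|y|$ over $\mathcal O$, we see that all orbits in $\mathcal O$ satisfy $|y_k|\le y_*$. Moreover $|y_{k+1}|=\varphi(|y_k|)$, where $\varphi:=|\psi|$ maps $[0,y_*]$ to itself. This map decreases on $[0,\rho]$, vanishes at $\rho$ and increases on $[\rho,y_*]$.

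*Step 3: expansion.* On this interval $R=-x$ with $x\ge1$. Let $\theta:=\kappa-1+1/\kappa$. The second identity in (13) gives $(x+1)^2/x\le4\theta$. Hence $x\le x_*$, where $\sqrt{x_*}=\sqrt\theta+\sqrt{\theta-1}$.

Define

$$D(x):=\frac{4\sqrt\kappa\,x^{3/2}}{(x+1)^2},\qquad s_0:=\min(\sqrt\kappa,2)>1.$$

Then $D(1)=\sqrt\kappa\ge s_0$ and $D(x_*)=\sqrt{\kappa x_*}/\theta$. We claim that $D(x_*)>s_0$.

If $\kappa\le4$, then $1<\theta\le13/4$. The concave function $\sqrt\theta+\sqrt{\theta-1}-\theta$ vanishes at $1$ and is positive at $13/4$, so $D(x_*)>\sqrt\kappa$. If $\kappa\ge4$, then

$$\sqrt{\kappa x_*}=\sqrt{\kappa^2-\kappa+1}+\kappa-1>2\kappa-\tfrac32\ge2\theta,$$

so $D(x_*)>2$. This proves the claim.

Since $\log D$ is concave in $\log x$, we have $D>s_0$ on $(1,x_*]$. The value $x=1$ occurs only at $y=0$, and hence never twice in a row. By compactness, there is $s_1>s_0$ with $D(x_k)D(x_{k+1})\ge s_1^2$ along all orbits of $\varphi$.

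By the first identity in (13), products of the factors $\kappa/x_k$ along an orbit telescope, and they are bounded above and below by positive constants. Since

$$J(R)=\frac{\sqrt{\kappa/x}}{D(x)},\qquad|\varphi'|=\frac{2\kappa}{x+1}=\sqrt{D(x)}\,\Big(\frac\kappa x\Big)^{3/4}\le\sqrt\kappa\,\Big(\frac\kappa x\Big)^{1/2},$$

we obtain, for a constant $C$,

$$\prod_{k=0}^{N-1}J(R_k)\le Cs_1^{-N},\qquad C^{-1}s_0^{N/2}\le|(\varphi^N)'|\le C\kappa^{N/2}. \tag{18}$$

Together with $\ell_N\le2^N$, this shows that $1<s\le s_0$.

*Step 4: counting segments.* Let $M_N$ be the largest number of terms in $\Sigma_N(\zeta)$. By (18), it suffices to prove that $\limsup M_N^{1/N}\le s$.

For a given endpoint there are at most $\ell_N$ sequences $(|y_0|,\dots,|y_N|)$. The value $y_k$ is determined by $|y_k|$ and $y_{k+1}$, except that there are two choices if $y_{k+1}=0$. If $0$ is not periodic under $\varphi$, it is visited at most once, and $M_N\le2\ell_N$.

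Suppose that $0$ has period $p$. Sorting the segments by their first visit to $0$ gives

$$M_N\le\ell_N+\sum_{j=0}^N\ell_j\,2^{1+(N-j)/p}.$$

It remains to show that $s^p>2$. The turning point $\rho$ has period $p$ as well. By the semiconjugacy and an affine change of variable, the map $\varphi_s(\xi)=s|\xi|-1$ satisfies $\varphi_s^p(0)=0$.

Clearly $p\ge2$, which settles the case $s>\sqrt2$. If $s\le\sqrt2$, let $I=[1-s,s-1]$. On $I$, the map $\varphi_s$ is negative, and $\varphi_s^2(\xi)=s-1-s^2|\xi|$ takes values in $I$. Hence $p$ is even, and $\varphi_s^2|_I$ is linearly conjugate to a restriction of $\varphi_{s^2}$. We may thus replace $(s,p)$ by $(s^2,p/2)$, which leaves $s^p$ unchanged. After finitely many replacements we reach the first case. □

**Proof of Theorem 9.** Part (b) follows from Lemmas 10–12.

For (a), suppose that there are $T_j\to T_*$ with cycles that are neither eigenvalues nor repelling. In the variable $z$, these cycles lie in $\mathcal C$. The product of the inverse Jacobians around each cycle is at least one, so the same holds for some two consecutive steps. In the limit we obtain consecutive model steps with $J(R)J(R')\ge1$. This forces $R=R'=-1$, and (14) gives $K=-1$. But then $a=1/2$, which was excluded after (6). □

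**Remark 13 (Real and Hermitian problems)** *If $T_*(\lambda)$ is real, or Hermitian, for real $\lambda$, then $P_*$ has real Taylor coefficients. At a real double eigenvalue, $a$ is therefore real or infinite. Unless $a=0$, Theorems 3 and 9 then give convergence from almost every starting value in a fixed disc, for all small perturbations, real or complex.*

## 5 Examples

**Example 1 (An exact model)** *Consider the quadratic eigenvalue problem*

$$T(\lambda)=\begin{pmatrix}\gamma\lambda^2-\delta^2&(1-\gamma)\lambda\\-\lambda&1\end{pmatrix},\qquad\det T(\lambda)=\lambda^2-\delta^2.$$

*Here $P(\lambda,\mu)=(\lambda-\mu)^2-\delta^2-\gamma\mu^2$, so for $\delta\neq0$ the scaled MSLP is exactly the model iteration.*

*For $\gamma=1/4$ we have $a=-3/2$. By (9), every step reduces $|\det T|$ by a factor of at least three, for every $\delta$ and every starting value in $\mathbb C$. Equality holds at $\lambda_0=0$, where Newton's method for the determinant is undefined.*

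*For $\gamma=2$ we have $a=1/4$. With $\delta=i$, the points $\pm1/\sqrt7$ form a cycle. By Step 2 of Lemma 12, real starting values produce real iterates, so none of them leads to the eigenvalues $\pm i$. The two problems have the same determinant, so the determinant alone does not decide uniform convergence.*

**Example 2 (A delay problem)** *The problem in [6, Example 2] has the determinant $-(p_0(\lambda)+p_1(\lambda)e^{-\lambda})$ and a non-semisimple double eigenvalue at $3\pi i$, where*

$$p_0\approx\lambda^3+3.985\lambda^2+107.6\lambda+531.6,\qquad p_1\approx13.35\lambda^2+18.73\lambda+1364.$$

*The delay term has rank one, so $2g=-p_1e^{-\lambda}$ at the eigenvalue. By (5),*

$$a=\frac{p_0''-p_1''+2p_1'}{2p_1}\bigg|_{\lambda=3\pi i}\approx0.81+0.77i.$$

*Thus $|a|\approx1.1$ and $|c|\approx0.49$. By Theorem 3, MSLP converges from a fixed disc around $3\pi i$ after any sufficiently small change of the coefficients or of the delay.*

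## 6 Conclusions

We have determined all eigenvalues at which the local convergence of MSLP survives every small perturbation. Apart from simple eigenvalues, they are the double eigenvalues with $1/2<|a|\le\infty$. The coefficient of equation (3), which describes the rate at an exactly double eigenvalue, thus also decides whether the method always finds one of two close eigenvalues.

The question of convergence from almost every starting value is only partly settled here. For double eigenvalues, we have not proved it for non-real $a$ with $\operatorname{Re}a>0$ and $1/12<|a|\le1/2$, although Theorem 9(a) excludes attracting cycles in that range. Nor have we treated $a=0$, which includes the scalar Newton method and where a single step can leave the disc.
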